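# A Lyapunov function for the Barzilai–Borwein method with application to trust-region safeguards

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai–Borwein (BB) steps do not decrease the objective, so solvers usually run them inside a line-search or a trust-region safeguard. We show that they decrease another simple quantity. On every convex quadratic with a minimizer $w^*$, the short BB step decreases $\|w^k-w^*\|^2+\frac12\|w^k-w^{k-1}\|^2$. On strictly convex quadratics the long step decreases the same expression in the inverse-Hessian norm. There are three consequences, all independent of the dimension.

First, the unmodified short-step method converges globally on every convex $C^2$ loss with a minimizer whose Hessians differ by at most a factor $\beta<3/2$ in the semidefinite order, whatever the condition number $\kappa$. Second, if the Hessian is bounded and only locally stable, as for logistic regression, and the sublevel sets are bounded, then one explicit trust-region radius suffices. No function values or acceptance tests are needed. Third, on strictly convex quadratics either BB formula keeps the optimality gap below $\frac32\kappa^2$ times any earlier gap, and halves the gap within $50\kappa$ iterations. Both orders are attained.

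These results concern smooth objectives. For nonsmooth regularizers we obtain the same Lyapunov function under an additional test.

## 1. Introduction

Consider the problem

$$\min_{w\in\mathbb R^n}\quad \Phi(w)=L(w)+R(w),\tag{1.1}$$

with a smooth convex loss $L$ and a convex regularizer $R$. Several successful solvers for (1.1) replace the Hessian of $L$ by a scalar computed from the BB formulae [3]. One of them is the trust-region method TRIP of Kim, Sra and Dhillon [10]. It takes BB steps during a *null phase*, and falls back on a *monotonic phase* when $\bar r$ consecutive steps bring no improvement. Its authors identify the non-monotonicity of the null phase as the obstacle to analysis, and their guarantees rest on the fallback.

This design raises three questions that already arise for $R=0$. Do the BB steps make measurable progress while the objective rises? How high can the objective rise? How large must $\bar r$ be if the safeguard is never to interfere?

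We answer them with an explicit Lyapunov function. It comes from one geometric fact: the component of a short BB step orthogonal to the previous step is at most half as long as that previous step. The remaining component is no longer than a one-dimensional secant step, and convexity pays for it. The argument does not limit the growth of the step-sizes.

For $R=0$, the resulting analysis is:

1. *Global.* The unmodified short step converges on non-quadratic convex losses whose Hessians vary by a factor less than $3/2$ (Theorem 3.3). If they vary by at most $5/4$ on small balls, a fixed trust-region gives complexity $O(1/\epsilon)$, under boundedness assumptions on the Hessian and the sublevel sets (Theorem 3.4).
2. *Dimension-free.* On strictly convex quadratics, any rule with steps between the reciprocal of the largest eigenvalue and the long BB step reduces the gap by a factor $\epsilon$ within $50\kappa\lceil\log_2(1/\epsilon)\rceil$ iterations (Theorem 4.2).
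3. *Sharp.* On these quadratics the worst-case height of a non-monotone excursion is $\Theta(\kappa^2)$, and its worst-case length is $\Theta(\kappa)$ (Theorems 4.1–4.3). Thus $\bar r=\Theta(\kappa)$ is the right window.

We return to nonsmooth $R$ in §4.4.

## 2. Related Work & Background

Raydan [16] proved that the BB method converges on strictly convex quadratics, and Dai and Liao [6] proved R-linear convergence. Azmi and Kunisch [1] treated Hilbert spaces. Li and Sun [13] obtained the rate $1-1/\kappa$, with a prefactor defined by a recursion over the eigenvalues. Yang and Yuan [20] determined the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$. In [21] they gave a Lyapunov function built from the gradient components at the two extreme active eigenvalues. Superlinear convergence fails on an open set of quadratics in every dimension $n\ge4$ [12]. To our knowledge, these works give no explicit transient bound that is dimension-free and polynomial in $\kappa$.

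Beyond quadratics the unmodified method can diverge or cycle [8, 4]. Local convergence is known by comparison with a frozen quadratic model; see [20]. Global convergence is usually enforced by a non-monotone line-search [17, 19]. Burdakov, Dai and Huang [4] instead cap the length of each step, and prove convergence for strongly convex losses when the cap is sufficiently small. Theorem 3.4 analyzes their method with the short step. It gives an explicit cap and an iteration bound, and does not need strong convexity.

Potentials that combine the squared distance with the squared length of the last step appear in the adaptive gradient methods of Malitsky and Mishchenko [14, 15]; see also [11] and AdaBB [22]. We borrow the form of our potential from this work. Those methods apply to general smooth convex losses, but they restrict the growth of the step-size, and so differ from BB even on quadratics. We also use Hessian stability [2, 9], and the idea of measuring progress by an envelope of the objective [7].

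### 2.1. Spectral steps

Until §4.4 we take $R=0$ and study

$$w^{k+1}=w^k-h_kg^k,\qquad g^k=\nabla L(w^k),\qquad h_k>0.\tag{2.1}$$

The iteration stops if $g^k=0$. Put $u^k=w^k-w^{k-1}$ and $v^k=g^k-g^{k-1}$. The *long* and *short* BB steps are

$$h_k^{\rm L}=\frac{\|u^k\|^2}{\langle u^k,v^k\rangle},\qquad h_k^{\rm S}=\frac{\langle u^k,v^k\rangle}{\|v^k\|^2},$$

with both read as $+\infty$ if $v^k=0$. Their reciprocals are the two scalars $\alpha^k$ used by TRIP. If $0\preceq\nabla^2L\preceq MI$ on the segment $[w^{k-1},w^k]$, then $1/M\le h_k^{\rm S}\le h_k^{\rm L}$.

We write $L^*=\min L$ and $\|x\|_A^2=\langle x,Ax\rangle$.

**Definition 2.1 (Stability).** The Hessian of $L$ is *$\beta$-stable* on a convex set $C$ if $\nabla^2L(x)\preceq\beta\,\nabla^2L(y)$ for all $x,y\in C$.

Every convex quadratic has a $1$-stable Hessian. Stability places no restriction on the condition number.

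## 3. The Lyapunov function

For a weight $a>0$ and a comparison point $z$, define

$$E_k(z)=\|w^k-z\|^2+a\|u^k\|^2 .$$

### 3.1. The secant inequality

The parameter $\omega$ below equals $1$ everywhere except in the proof of Theorem 4.2.

**Lemma 3.1.** *Let $u\neq0$ and $h,\omega>0$, and suppose $h\|v\|^2\le\omega\langle u,v\rangle$. If $v_\perp$ is the component of $v$ orthogonal to $u$, then*

$$h\|v_\perp\|\le\tfrac{\omega}{2}\|u\|,\qquad h\langle u,v\rangle\le\omega\|u\|^2 .$$

*Proof.* The hypothesis is equivalent to $\|hv-\frac\omega2u\|\le\frac\omega2\|u\|$. Project onto $u^\perp$ and onto $u$. □

### 3.2. One step

**Proposition 3.2.** *Let $L$ be convex and $C^2$, let $k\ge1$, and let $h=h_k\le\omega h_k^{\rm S}$. Suppose the Hessian is $\beta$-stable on a convex set containing $w^{k-1}$, $w^k$ and $z$. Put $e=w^k-z$, $S=\langle g^k,e\rangle$ and $q=\nabla L(z)$. Then*

$$\begin{aligned}E_{k+1}(z)-E_k(z)\le{}&-\big(2-(1+a)\omega\beta\big)hS-\Big(a-\tfrac{(1+a)\omega^2}{4}\Big)\|u^k\|^2\\&+(1+a)h\big(2\|u^{k+1}\|\,\|q\|-\omega\beta\langle q,e\rangle\big).\end{aligned}\tag{3.1}$$

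*The last term vanishes if $z$ minimizes $L$.*

*Proof.* Write $u=u^k$ and $v=v^k$. Since $g^{k-1}$ is parallel to $u$, the component of $g^k$ orthogonal to $u$ is $v_\perp$. Lemma 3.1 therefore gives

$$\|u^{k+1}\|^2\le\ell^2+\tfrac{\omega^2}{4}\|u\|^2,\qquad \ell:=h\,\frac{|\langle g^k,u\rangle|}{\|u\|}\le\|u^{k+1}\|.\tag{3.2}$$

Let $B$ be the average Hessian on $[z,w^k]$. Then $g^k=Be+q$, and

$$T:=\langle e,Be\rangle=S-\langle q,e\rangle\ge0 .$$

The number $\langle u,v\rangle$ is the average of $\langle u,\nabla^2L\,u\rangle$ on $[w^{k-1},w^k]$. Hence stability and Lemma 3.1 give

$$\langle u,Bu\rangle\le\beta\langle u,v\rangle\le\omega\beta\|u\|^2/h .$$

By the Cauchy–Schwarz inequality for the form $B$, we get $\ell\le\sqrt{\omega\beta hT}+h\|q\|$. Multiply by $2\ell$ and use $2\ell\sqrt{\omega\beta hT}\le\ell^2+\omega\beta hT$ to obtain

$$\ell^2\le\omega\beta hT+2h\|u^{k+1}\|\,\|q\|.\tag{3.3}$$

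Finally, expanding the square shows that

$$E_{k+1}(z)-E_k(z)=-2hS+(1+a)\|u^{k+1}\|^2-a\|u\|^2 .\tag{3.4}$$

Substitute (3.2) and (3.3). □

For a convex quadratic, with $a=\frac12$ and any step $h_k\le h_k^{\rm S}$, inequality (3.1) reads

$$E_{k+1}(w^*)\le E_k(w^*)-\tfrac12h_k\langle g^k,w^k-w^*\rangle-\tfrac18\|u^k\|^2 .\tag{3.5}$$

### 3.3. Convergence analysis without safeguards

Fix $1\le\beta<\frac32$ and any $a\in(\frac13,\frac2\beta-1)$. Then $a<1$, and

$$c:=\min\Big\{2-(1+a)\beta,\ \frac{3a-1}{4}\Big\}>0 .$$

For $\beta=\frac54$ one may take $a=\frac12$, which gives $c=\frac18$.

**Theorem 3.3 (Convergence).** *Let $L$ be convex and $C^2$ with a minimizer $w^*$, and write $E_k=E_k(w^*)$. Let $h_0>0$ be arbitrary, and let $h_k\le h_k^{\rm S}$ for $k\ge1$. Let $\mathcal B$ be $\mathbb R^n$, or a closed ball centered at $w^*$ that contains $w^0$ and has squared radius at least $E_1$. Suppose that on $\mathcal B$ the Hessian is $\beta$-stable and at most $MI$. Then all iterates lie in $\mathcal B$, and*

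$$E_{k+1}\le E_k-c\big(h_k\langle g^k,w^k-w^*\rangle+\|u^k\|^2\big)\qquad(k\ge1).\tag{3.6}$$

*Suppose also that $h_k\ge1/M$ for $k\ge1$, as holds for the unmodified method $h_k=h_k^{\rm S}$. Then:*

1. *$\sum_{k\ge1}(L(w^k)-L^*)\le ME_1/c$, and the iterates converge to a minimizer.*
2. *If $\nabla^2L\succeq\mu I$ on $\mathcal B$ with $\mu>0$, and $\kappa=M/\mu$, then $E_{k+1}\le(1-c/\kappa)E_k$.*

*Proof.* If $w^{k-1},w^k\in\mathcal B$, then (3.1) with $z=w^*$ gives (3.6). By convexity, $\langle g^k,w^k-w^*\rangle\ge L(w^k)-L^*\ge0$. Thus, by induction, $\|w^{k+1}-w^*\|^2\le E_{k+1}\le E_1$ and $w^{k+1}\in\mathcal B$.

The short step is finite whenever $g^{k-1}\ne0$. Indeed, $u^k$ is then a nonzero vector in the range of the average Hessian on $[w^*,w^{k-1}]$, so stability gives $\langle u^k,v^k\rangle>0$.

Summing (3.6) proves the bound in (1) and shows that $u^k\to0$. The iterates are bounded, so a subsequence converges to a minimizer $\bar w\in\mathcal B$. By (3.1), $E_k(\bar w)$ is nonincreasing. It tends to zero along the subsequence, so $w^k\to\bar w$.

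For (2), use $h_k\langle g^k,w^k-w^*\rangle\ge\|w^k-w^*\|^2/\kappa$ and $a\le1\le\kappa$. □

With $\mathcal B=\mathbb R^n$ this is a global theorem. Otherwise it gives a basin of attraction determined by the relative variation of the Hessian.

The constant $3/2$ cannot be raised above $2$. Given $\beta>2$, choose $1<\gamma<\beta-1$ and an even $C^2$ function on $\mathbb R$ with $1\le L''\le\beta$ and $L'(w)=w+\gamma$ for $w\ge1$. From $w=\gamma$, take a small step of size $h\le1/\beta$ that stays in $w>1$. The next BB step has size $1$ and lands at $-\gamma$. Repeating this gives a cycle that obeys the step-size conditions with $M=1/h$.

### 3.4. A fixed trust-region

From now on $a=\frac12$. Many losses have Hessians that are stable only on small balls. For them we use the following method, which is the short-step version of [4].

**Algorithm 1** (Short BB steps with radius $\Delta$).

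1. Take any gradient step from $w^0$ of length at most $\Delta$.
2. For $k\ge1$, apply (2.1) with $h_k=\min\{h_k^{\rm S},\ \Delta/\|g^k\|\}$.

We call step $k\ge1$ *capped* if $h_k<h_k^{\rm S}$. The radius is never updated, and no step is rejected.

**Theorem 3.4 (Convergence rate).** *Let $L$ be convex and $C^2$, with $\nabla^2L\preceq MI$ and a minimizer $w^*$. Suppose the Hessian is $\frac54$-stable on every ball of radius $2\Delta$. Put $\epsilon_0=L(w^0)-L^*$, and suppose the set $\{L-L^*\le2\epsilon_0\}$ lies within distance $D\ge\Delta$ of $w^*$. For every $0<\epsilon\le\epsilon_0$, Algorithm 1 produces an iterate with $L(w^k)-L^*\le\epsilon$ within*

$$O\Big(\frac{MD^2}{\epsilon}+\frac D\Delta\Big(1+\log\frac{\epsilon_0}{\epsilon}\Big)\Big)\tag{3.7}$$

*iterations.*

*If also $\nabla^2L\succeq\mu I$ with $\mu>0$, and $\kappa=M/\mu$, then after $O(\kappa D^2/\Delta^2)$ iterations $E_k(w^*)$ is nonincreasing. From then on at most $20$ steps are capped, and every other step multiplies $E_k(w^*)$ by at most $1-1/(8\kappa)$. All implied constants are absolute.*

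*Proof.* Suppose $L(w^k)-L^*>\epsilon$ for $1\le k\le N$. Since $w^*$ may lie outside the region of stability, we compare with a nearby point. Put $\sigma=\epsilon/(64\Delta D)$ and

$$V_k=\min\big\{L(z)-L^*+\sigma E_k(z):\ E_k(z)\le4\Delta^2\big\}\ge0 .$$

Let $z$ attain this minimum, and put $\gamma_k=L(z)-L^*$ and $m_k=\max\{\gamma_k,\epsilon\}$. Since $4\sigma\Delta^2\le\epsilon/16$, we have

$$\gamma_k\le V_k\le\gamma_k+\epsilon/16,\qquad m_k\ge\tfrac12\max\{V_k,\epsilon\}.$$

The point $w^0$ is feasible for $V_1$, so $V_1\le2\epsilon_0$. We show inductively that $V_k$ decreases, so we may use $\|z-w^*\|\le D$.

Adopt the notation of Proposition 3.2. The ball of radius $2\Delta$ about $w^k$ contains $w^{k-1}$ and $z$. Thus (3.1) gives

$$E_{k+1}(z)-E_k(z)\le-\tfrac18(hS+\|u^k\|^2)+\tfrac32h\big(2\Delta\|q\|-\tfrac54\langle q,e\rangle\big).\tag{3.8}$$

Optimality of $z$ gives $q=\lambda e$ with $\lambda\ge2\sigma$, and $\lambda=2\sigma$ if the constraint is inactive. Convexity gives

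$$S\ge\epsilon-\gamma_k,\qquad S\ge\langle q,e\rangle,\qquad\gamma_k\le\|q\|D .$$

*Active constraint.* Here $\|e\|^2\ge\frac72\Delta^2$, so $\|e\|\ge\frac85\Delta$ and the last term of (3.8) is nonpositive. Moreover $S\ge\|q\|\Delta\ge\Delta\gamma_k/D$.

*Inactive constraint.* Here $\|q\|\le4\sigma\Delta=\epsilon/(16D)$, so $\gamma_k\le\epsilon/16$ and $S\ge15\epsilon/16$. The last term of (3.8) equals

$$3h\sigma\|e\|\big(2\Delta-\tfrac54\|e\|\big)\le\tfrac{12}{5}h\sigma\Delta^2\le\tfrac3{80}h\epsilon\le\tfrac1{16}hS .$$

In both cases we conclude that

$$S\ge\frac{\Delta m_k}{2D},\qquad E_{k+1}(z)\le E_k(z)-s,\qquad s:=\frac{hS+\|u^k\|^2}{16}.$$

We now try two points in the definition of $V_{k+1}$. The point $z$ gives $V_{k+1}\le V_k-\sigma s$.

The second point is $z'=z+t(w^*-z)$, where $t=s/(4\Delta D)$. We have $t\le1$ because $s\le E_k(z)\le4\Delta^2$. The function $\sqrt{E_{k+1}(\cdot)}$ is $1$-Lipschitz, and

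$$\sqrt{E_{k+1}(z)}\le\sqrt{E_k(z)}-\frac{s}{4\Delta},\qquad\|z'-z\|\le\frac{s}{4\Delta}.$$

Hence $E_{k+1}(z')\le E_k(z)$, and convexity gives $V_{k+1}\le V_k-t\gamma_k$. Combining the two bounds,

$$V_{k+1}\le V_k-\frac{m_ks}{64\Delta D}.$$

If step $k$ is not capped, then $h\ge1/M$. So $V$ drops by at least an absolute constant times $\max\{V_k,\epsilon\}^2/(MD^2)$. There are $O(MD^2/\epsilon)$ such steps: while $V_k>\epsilon$ each raises $1/V$ by $\Omega(1/(MD^2))$, and afterwards each lowers $V$ by $\Omega(\epsilon^2/(MD^2))$.

If step $k-1$ is capped, then $\|u^k\|=\Delta$. So $V$ drops by at least an absolute constant times $\max\{V_k,\epsilon\}\Delta/D$. There are $O((D/\Delta)(1+\log(\epsilon_0/\epsilon)))$ such steps. This proves (3.7).

In the strongly convex case, either $\epsilon_0\le\mu\Delta^2/2$ or we apply (3.7) with $\epsilon=\mu\Delta^2/2$. Since $\epsilon_0\le MD^2/2$, some $k=O(\kappa D^2/\Delta^2)$ satisfies $\|w^k-w^*\|\le\Delta$. The identity (3.4), with the term $a\|u^k\|^2$ moved to the left, then gives

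$$E_{k+1}(w^*)\le\|w^k-w^*\|^2+\tfrac32\|u^{k+1}\|^2\le\tfrac52\Delta^2 .$$

By induction, $w^*$ stays within $2\Delta$ of every later iterate, and (3.6) holds with $c=\frac18$. Hence $\sum_{j>k}\|u^j\|^2\le20\Delta^2$, which bounds the number of capped steps. The other steps contract as in Theorem 3.3. □

## 4. Applications

In §§4.1–4.2 the loss is a strictly convex quadratic, such as least squares with full column rank. Let $H$ be its Hessian, with extreme eigenvalues $\mu$ and $M$, and let $\kappa=M/\mu$. Put $e^k=w^k-w^*$ and $f_k=L(w^k)-L^*=\frac12\|e^k\|_H^2$. We consider all step-sizes satisfying

$$0<h_0\le1/\mu,\qquad 1/M\le h_k\le h_k^{\rm L}\quad(k\ge1).\tag{4.1}$$

This includes both BB formulae and arbitrary switching between them. It also includes TRIP's clipping of $\alpha^k$ to $[\alpha_L,\alpha_U]$ when $\alpha_L\le M\le\alpha_U$. Since $h_k^{\rm L}\le1/\mu$, every tail of such a sequence again satisfies (4.1).

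### 4.1. The height of an excursion

Define

$$F_k=\|e^k\|_{H^{-1}}^2+\tfrac12\|u^k\|_{H^{-1}}^2 .$$

**Theorem 4.1.** *Under (4.1), $F_{k+1}\le(1-\frac1{4\kappa})F_k$ for all $k\ge1$. For all $j>k\ge0$,*

$$f_j\le\tfrac32\kappa^2\Big(1-\frac1{4\kappa}\Big)^{j-k-1}f_k .\tag{4.2}$$

*Proof.* The sequence $H^{-1/2}e^k$ is a gradient iteration for $\frac12\|\cdot\|_H^2$ with the same step-sizes. Its short step is $\|u^k\|^2/\langle u^k,Hu^k\rangle=h_k^{\rm L}$. So (3.5) applies to it and gives

$$F_{k+1}\le F_k-\tfrac12h_k\|e^k\|^2-\tfrac18\|u^k\|^2_{H^{-1}} .$$

Since $h_k\|e^k\|^2\ge\|e^k\|_{H^{-1}}^2/\kappa$, the first claim follows.

In an eigenbasis of $H$, both $1/\lambda_i$ and $h_k$ lie in $(0,1/\mu]$. Therefore

$$F_{k+1}=\sum_i\lambda_i(e_i^k)^2\Big[\Big(\frac1{\lambda_i}-h_k\Big)^2+\frac{h_k^2}2\Big]\le\frac{3f_k}{\mu^2}.\tag{4.3}$$

Together with $f_j\le\frac12M^2F_j$, this proves (4.2). □

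The factor $\kappa^2$ is sharp. If $h_0=1/\mu$ and $e^0$ is a top eigenvector, then $f_1=(\kappa-1)^2f_0$. So a whole BB trajectory rises at most a constant factor higher than the worst single step.

The long step does need a weighted norm. Take $H=\operatorname{diag}(1,\kappa)$ and $g^0=(1,(3\kappa)^{-1/2})$, and let $h_0$ be the exact line-search step. As $\kappa\to\infty$ we have $h_0=h_1^{\rm L}\to\frac34$, and

$$\|e^2\|^2\sim\tfrac{27}{256}\kappa\|e^0\|^2,\qquad f_2\sim\tfrac{27}{256}\kappa^2f_0 .$$

### 4.2. The length of the null phase

Inequality (4.2) bounds the length of an excursion by $O(\kappa\log\kappa)$. We remove the logarithm by applying the Lyapunov function to successive parts of the spectrum.

**Theorem 4.2.** *Under (4.1), for every $k\ge0$ there is a $j$ with $k<j\le k+50\kappa$ and $f_j\le f_k/2$.*

*Proof.* We may assume $k=0$ and $\mu=1$. Suppose that $f_j>f_0/2$ for all $1\le j\le50\kappa$.

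For $0\le i\le I:=\lfloor\log_2\kappa\rfloor$, let $P_i$ be the spectral projection onto the eigenvalues that are at least $2^i$. Put

$$F_j^{(i)}=\|P_ie^j\|^2_{H^{-1}}+\tfrac12\|P_iu^j\|^2_{H^{-1}} .$$

Define $t_{-1}=0$ and $t_i=t_{i-1}+1+\lceil23\kappa2^{-i}\rceil$. Then $t_I\le46\kappa+2(I+1)\le50\kappa$. We claim that

$$F_j^{(i)}\le\frac{8^{-i}f_0}{88}\qquad\text{for }t_i\le j\le50\kappa.\tag{4.4}$$

When (4.4) holds, the eigenvalues in $[2^i,2^{i+1})$ contribute at most

$$\tfrac12\,4^{i+1}F_j^{(i)}\le2^{-i}f_0/44$$

to $f_j$. These bounds sum to less than $f_0/22$. At $j=t_I$ they cover the whole spectrum, which contradicts $f_j>f_0/2$. So it suffices to prove the claim.

For $i=0$, it follows from Theorem 4.1 and (4.3), because $3e^{-23/4}<1/88$.

Let $i\ge1$, assume the claim for smaller indices, and take $t_{i-1}\le j\le50\kappa$. The eigenvalues below $2^i$ contribute less than $f_0/22<f_j/11$ to $f_j$. Hence

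$$\|(\mathrm{Id}-P_i)g^j\|^2\le\tfrac1{11}2^{i+1}f_j,\qquad\|P_ig^j\|^2\ge\tfrac{10}{11}2^{i+1}f_j .$$

It follows that

$$h_{j+1}\le\frac{\|g^j\|^2}{\langle g^j,Hg^j\rangle}\le\frac{11}{10}\,\frac{\|P_ig^j\|^2}{\langle P_ig^j,HP_ig^j\rangle}.$$

The last quotient is the short step of the gradient iteration $H^{-1/2}P_ie^j$. Apply Proposition 3.2 to that iteration with $z=0$, $\beta=1$, $a=\frac12$ and $\omega=\frac{11}{10}$. The two coefficients in (3.1) are $0.35$ and $0.04625>\frac1{22}$. Also

$$h_{j+1}\|P_ie^{j+1}\|^2\ge\frac{2^i}{\kappa}\|P_ie^{j+1}\|^2_{H^{-1}} .$$

Since $2^i\le\kappa$, we obtain

$$F^{(i)}_{j+2}\le\Big(1-\frac{2^i}{11\kappa}\Big)F^{(i)}_{j+1}.$$

At time $t_{i-1}+1$ we have $F^{(i)}\le F^{(i-1)}\le8^{-(i-1)}f_0/88$. Since $e^{-23/11}<\frac18$, the next $\lceil23\kappa2^{-i}\rceil$ contractions establish (4.4), and the later ones preserve it. □

Thus a relative gap $\epsilon$ is reached within $50\kappa\lceil\log_2(1/\epsilon)\rceil$ iterations. The order is optimal, because known two-dimensional BB trajectories decay exactly at the rate $(\kappa-1)/(\kappa+1)$ [13, 20].

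In particular, a safeguard that waits $50\kappa$ iterations for a new best value never intervenes. The slow trajectories just mentioned are monotone, so they do not show that such a long wait is necessary. The next theorem does. As in TRIP, the first step-size is computed from an initial pair of points.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. For either BB formula, there are quadratics on $\mathbb R^6$ with arbitrarily large $\kappa$, and initial pairs with $L(w^0)<L(w^{-1})$, such that the unmodified method has $f_j>f_0$ for all $1\le j\le c_0\kappa$.*

*Proof.* We use the standard spectral description of the method. Let $p_k$ be the measure that puts on each eigenvalue the squared corresponding component of $g^k$. For the short formula, use $H^{1/2}g^k$ in place of $g^k$. With $\alpha_k=1/h_k$, both methods obey

$$p_{k+1}\propto(\lambda-\alpha_k)^2p_k,\qquad\alpha_{k+1}=\operatorname{mean}(p_k).\tag{4.5}$$

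This system is invariant under a common translation of the eigenvalues and the $\alpha_k$. We construct an orbit on the real line, and translate it at the end.

*A slow tail.* Put the weights $e^{-x/2},t,e^{x/2}$ on the points $-1,\frac12,1$. After normalization, (4.5) becomes

$$\alpha'=\frac{2\sinh(x/2)+t/2}{2\cosh(x/2)+t},\qquad x'=x-4\operatorname{artanh}\alpha,\qquad t'=t\,\frac{(\frac12-\alpha)^2}{1-\alpha^2}.$$

The origin is a fixed point, with linearization

$$(\alpha,x,t)\mapsto\big(\tfrac x2+\tfrac t4,\ x-4\alpha,\ \tfrac t4\big).$$

Its eigenvalues are $(1\pm\mathrm i\sqrt7)/2$ and $\frac14$. The last has eigenvector $(-\frac3{29},-\frac{16}{29},1)$.

The stable manifold theorem [18] states that a hyperbolic fixed point of a smooth local diffeomorphism has a smooth local stable manifold, tangent to the stable eigenspace. So for small $t>0$ there is a state $(p,\alpha)$ with

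$$\alpha=-\tfrac3{29}t+O(t^2),\qquad x=-\tfrac{16}{29}t+O(t^2),$$

whose entire forward orbit satisfies $|\alpha_k|\le\frac14$. For $i=1,3$,

$$c_i:=\int(\lambda-\alpha)^{-i}\,dp=x+2i\alpha+2^it+O(t^2).$$

Both numbers are positive for small $t$. Fix such a state, and call it $(p_4,\alpha_4)$.

*Four steps backwards.* Let $\eta>0$ be small. All asymptotic notation refers to $\eta\to0$. Put $\alpha_3=\alpha-\eta$ and $\alpha_2=\alpha-2\eta$, and define

$$p_3=(\lambda-\alpha_3)^{-2}p_4+m_3\delta_{\alpha_3},\qquad p_2=(\lambda-\alpha_2)^{-2}p_3+m_2\delta_{\alpha_2},$$

where $\delta$ denotes a point mass. Each added atom is annihilated by the corresponding step. The conditions $\operatorname{mean}(p_3)=\alpha_4$ and $\operatorname{mean}(p_2)=\alpha_3$ determine

$$m_3=\frac{c_1+o(1)}{\eta}>0,\qquad m_2=\frac{c_3+o(1)}{\eta}>0 .$$

Thus $p_2$ has mass $\Theta(\eta^{-3})$ at $\alpha_3$, mass $\Theta(\eta^{-1})$ at $\alpha_2$, and mass $\Theta(1)$ at each original atom.

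Next put $\alpha_1=-1+\zeta_1$ and $p_1=(\lambda-\alpha_1)^{-2}p_2$. The condition $\operatorname{mean}(p_1)=\alpha_2$ is

$$\frac{(1+\alpha_2)\,p_2(\{-1\})}{\zeta_1^2}=\sum_{\lambda\ne-1}\frac{(\lambda-\alpha_2)\,p_2(\{\lambda\})}{(\lambda-\alpha_1)^2}.$$

The right side is $\Theta(\eta^{-2})$, uniformly for $0<\zeta_1\le\frac14$. By continuity there is a solution $\zeta_1=\Theta(\eta)$. Then $p_1$ has mass $\Theta(\eta^{-2})$ at $-1$, and total mass $\Theta(\eta^{-3})$ elsewhere.

Finally put $\alpha_0=-1-\zeta_0$ and $p_0=(\lambda-\alpha_0)^{-2}p_1$. The condition $\operatorname{mean}(p_0)=\alpha_1$ is

$$\frac{\zeta_1\,p_1(\{-1\})}{\zeta_0^2}=\sum_{\lambda\ne-1}\frac{(\lambda-\alpha_1)\,p_1(\{\lambda\})}{(\lambda-\alpha_0)^2}.$$

The right side is $\Theta(\eta^{-3})$, uniformly for $0<\zeta_0\le\frac14$. So there is a solution $\zeta_0=\Theta(\eta)$. The measure $p_0$ has mass $\Theta(\eta^{-4})$ at $-1$, and total mass $\Theta(\eta^{-3})$ elsewhere.

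*Translation.* Let $K\ge1$ be a constant. Translate the orbit so that $\alpha_0$ becomes $\mu=\zeta_0/K$. The atom $-1$ becomes $\nu=(K+1)\mu$, and the top atom becomes $\nu+2$.

Let $H$ be diagonal, with eigenvalues $\mu$ and the five atoms. Then $\kappa=\Theta(K/\eta)$. Choose $w^0$ to realize $p_0$. Obtain $w^{-1}$ by adding to $w^0$ an eigenvector for $\mu$. Then $L(w^{-1})>L(w^0)$, and either formula gives $h_0=1/\mu$.

For small $\eta$, the $\nu$-component carries at least half of $f_0$, since it has both the dominant mass and the smallest eigenvalue among the atoms. The first step multiplies this component by $-K$. The second multiplies it by $\zeta_1/(\nu+\zeta_1)\ge c'$, where $c'>0$ is independent of $K$ and $\eta$. All later $\alpha_k$ are at least $\frac12$, so each later factor lies in $[1-2\nu,1]$. Consequently, for $1\le j\le1/\nu$ and small $\eta$,

$$f_j\ge\tfrac12K^2c'^2(1-2\nu)^{2/\nu}f_0\ge\tfrac12K^2c'^2e^{-5}f_0 .$$

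Fix $K$ so that the last coefficient exceeds $1$. Then $1/\nu=\Theta(\kappa)$, and $\kappa\to\infty$ as $\eta\to0$. □

### 4.3. Logistic regression

Consider

$$L(w)=\sum_i\big[\log(1+e^{\langle x_i,w\rangle})-y_i\langle x_i,w\rangle\big]+\tfrac\mu2\|w\|^2,\qquad\|x_i\|\le A,\quad\mu\ge0 .$$

The function $\varphi(t)=\log(1+e^t)$ satisfies $|\varphi'''|\le\varphi''$. So the Hessians at two points a distance $t$ apart differ by a factor of at most $e^{At}$ [2]. Since $e^{4/18}<\frac54$, Theorem 3.4 applies with

$$\Delta=\frac1{18A}$$

whenever the sublevel sets are bounded, and in particular whenever $\mu>0$. This radius depends only on the largest norm of a data point. When $\mu>0$, all but finitely many steps are unmodified BB steps.

### 4.4. Mixed-norm regression

For nonsmooth problems, unmodified BB steps can fail even with a quadratic loss: Dai and Fletcher [5] exhibit cycles under box constraints. We prove only a safeguarded result here. The orthogonal part of the step is still controlled by Lemma 3.1, so only the parallel part needs a test.

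Let $L$ be convex with an $M$-Lipschitz gradient, let $R$ be finite and convex, and let $w^*$ minimize $\Phi$, with $\Phi^*=\Phi(w^*)$. The null step of TRIP is

$$w^{k+1}=\operatorname{Prox}_{h_kR}(w^k-h_kg^k).$$

If $u^k=0$, then $w^k$ is optimal and we stop. Otherwise put

$$d^k=v^k-u^k/h_{k-1},\qquad b_k=|\langle d^k,u^k\rangle|/\|u^k\| .$$

Call $h_k$ *certified* if $h_k\le h_k^{\rm S}$ and $h_kb_k^2\le\Phi(w^k)-\Phi(y)$ for some trial point $y$. A natural choice of $y$ lies on the line through $w^{k-1}$ and $w^k$. For a quadratic loss, testing such a point needs only evaluations of $R$ and vector operations.

**Proposition 4.4.** *Suppose that each $h_k$ with $k\ge1$ either equals $1/(2M)$, or is larger and certified. Then $E_k(w^*)$ is nonincreasing, and*

$$\min_{1\le k\le N+1}\Phi(w^k)-\Phi^*\le\frac{4ME_1(w^*)}{N}.$$

*Proof.* Write $h=h_k$ and $E_k=E_k(w^*)$. Optimality of the proximal point gives

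$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\|u^{k+1}\|^2+2h\big[\langle g^k,w^*-w^{k+1}\rangle+R(w^*)-R(w^{k+1})\big].$$

If $h=1/(2M)$, the bracket is at most $\Phi^*-\Phi(w^{k+1})+\frac M2\|u^{k+1}\|^2$. Hence

$$E_{k+1}\le E_k-2h\big(\Phi(w^{k+1})-\Phi^*\big).$$

Now let $h$ be certified. Optimality of the preceding proximal step shows that $\xi=d^k-g^k\in\partial R(w^k)$. So the bracket is at most $\Phi^*-\Phi(w^k)-\langle d^k,u^{k+1}\rangle$. Also $w^k=\operatorname{Prox}_{hR}(w^k+h\xi)$, so nonexpansiveness gives $\|u^{k+1}\|\le h\|d^k\|$. Therefore

$$E_{k+1}\le E_k-2h\big(\Phi(w^k)-\Phi^*\big)+\tfrac32h^2\|d^k\|^2-\tfrac12\|u^k\|^2 .$$

The component of $d^k$ orthogonal to $u^k$ is $v^k_\perp$. By Lemma 3.1 and the certificate,

$$h^2\|d^k\|^2\le h\big(\Phi(w^k)-\Phi^*\big)+\tfrac14\|u^k\|^2 .$$

Thus $E_{k+1}\le E_k-\frac h2(\Phi(w^k)-\Phi^*)$. Sum over $k$, using $h\ge1/(2M)$. □

This covers the group lasso, group logistic regression and multi-task lasso problems of [10], whenever they have a solution. Unlike the results for $R=0$, the test may shorten a BB step even on a quadratic.

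## 5. Conclusions and Future Work

We showed that the short BB step decreases an explicit sum of two squares whenever the Hessian is sufficiently stable. On strictly convex quadratics the long step does the same in a weighted norm. This gave global convergence beyond quadratics, an explicit trust-region radius, and the worst-case orders of the height and length of non-monotone excursions.

Several questions remain. For the class of steps in Theorem 3.3, the exact stability threshold lies between $3/2$ and $2$. We do not know whether the long step tolerates a fixed relative variation of the Hessian, uniformly in $\kappa$. Finally, all our bounds are worst-case, and they do not explain why BB steps are usually much faster than steepest descent.
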